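# A SHORT PROOF OF THE AVERAGE COST THEOREMS FOR CONVEX STOCHASTIC FLUID PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Stochastic Fluid Programs in which a finite Markov chain modulates a drift that is affine in the control. The control set is convex and compact, and the cost rate is convex and continuous. The state moves in $\mathbb R^K$ or, if the discounted value functions are increasing, in $\mathbb R^K_+$. Under Sennott-type finiteness and boundedness conditions, Bäuerle (2001b) obtained an average cost optimality equation, a HJB equation and a verification theorem. We give a more elementary proof under the same assumptions. One semicontinuity lemma serves both for the discounted problem and for the vanishing discount limit. The HJB equation follows from Jensen's inequality and an interchange of two infima, and the verification theorem from a telescoping sum. An average optimal decision rule is obtained as a weak limit of discounted optimal rules along a subsequence which depends on the state. An example shows that this dependence cannot be removed.

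**Key words:** Stochastic fluid programs; Average cost; Vanishing discount approach; Hamilton-Jacobi-Bellman equation; Verification theorem; Weak compactness

## 1 Introduction

The subject of this paper is the long-run average cost of *Stochastic Fluid Programs* (SFP). In such a program a vector of fluid levels moves in a set $S\subset\mathbb R^K$ with velocity $b^z(u)$. The controller chooses $u$, while $z$ is the current state of a Markov chain which cannot be influenced. Cost accrues at a rate that is convex in the levels and the control. A typical instance is an inventory which is fed by an unreliable machine.

Average cost results for particular manufacturing systems are due to Bielecki/Kumar (1988), Sethi et al. (1997, 1998) and Duncan et al. (2001). Sethi et al. (1998) already work with a HJB equation in directional derivatives. The general convex SFP was treated by Bäuerle (2001b), whose main results are her Theorems 4 and 5 (we refer throughout to the preprint version). Her proof builds on the discounted theory of Bäuerle (2001a), the average cost theorem of Schäl (1993) and the extended generator of Davis (1993). Later general results do not replace it. Costa/Dufour (2010) treat piecewise deterministic processes whose flow is not controlled. Feinberg/Liang (2016) obtain a discrete-time optimality equation from equicontinuity, but they start from the optimality inequality of Feinberg et al. (2012) and do not consider a HJB equation.

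Our aim is to prove Theorems 4 and 5 directly. There are three simplifications.

- Ordinary controls are weakly compact, and convexity makes the cost weakly lower semicontinuous. With the classical Fatou lemma this takes the place of Schäl's theorem and of relaxed controls. It also solves the discounted problem in a few lines.
- On a short time interval a control can be replaced by its mean. The HJB equation then amounts to exchanging two infima, also at kinks of the relative value function and on the boundary of $S$. The original argument appeals to continuity of directional derivatives in the state, which fails at kinks and is not needed here.
- A single telescoping sum proves both optimality statements of Theorem 5. We need no Dynkin formula, and the additional regularity conditions in the original Theorem 5 c) disappear.

Beyond textbook analysis, the proof quotes only a measurable selection theorem. Several ingredients are classical. The vanishing discount scheme is that of Sennott (1989), Schäl (1993) and Hernández-Lerma/Lasserre (1996). Lemma 1 is the direct method of the calculus of variations, and Lemma 2 is value iteration (cf. Bertsekas/Shreve (1978)). Lemma 3 reproves the Abelian and equicontinuity steps of Bäuerle (2001b) and uses her extension from the orthant (cf. also Rockafellar (1970), Section 10, and Fernández-Gaucherand et al. (1992)). Averaging the control is familiar from the Hopf-Lax formula, and the telescoping sum from Wald's identity.

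One clause needs care. The original Theorem 4 b) is written as $f^0(x)=\lim_m f^{\beta_m}(x)$, where the $f^{\beta_m}$ are discounted optimal rules, whereas its proof provides an accumulation point for each $x$. We prove the latter statement. We do not prove the version with one sequence for all $x$, because it is false.

Section 2 fixes the model. Section 3 contains the complete proof of the two theorems, which keep their original numbers. Section 4 is not needed for that proof. It transfers Theorem 4 b) to the topology of relaxed controls and gives the counterexample.

## 2 Definition of the Model and of Average Cost

Let $Q=(q_{zz'})$ be the generator of an irreducible Markov chain $(Z_t)$ on a finite set $Z$. Fix $q>\max_z|q_{zz}|$ and put $P=(p_{zz'})=I+Q/q$. We let $(Z_t)$ move according to $P$ at the points $T_1<T_2<\dots$ of an independent Poisson process of rate $q$, and set $T_0=0$. The *state space* is $E=S\times Z$, with elements $x=(y,z)$. For a function $v$ on $E$ we write
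$$Pv(y,z)=\sum_{z'}p_{zz'}v(y,z'),\qquad Qv=q(Pv-v).$$
Convexity and monotonicity are always meant for fixed $z$.

Let $U\subset\mathbb R^N$ be compact. The *action space* $A$ consists of the measurable functions $a:\mathbb R_+\to U$, identified when they agree almost everywhere. It carries the weak topology of the Hilbert space $H=L^2(\mathbb R_+,e^{-t}dt;\mathbb R^N)$. Its Borel $\sigma$-algebra is the usual one, generated by the maps $a\mapsto\int_0^\infty e^{-t}\psi(t,a_t)\,dt$ with $\psi$ bounded and measurable. Given drifts $b^z:U\to\mathbb R^K$, the path from $x$ under $a$ and the set of *admissible actions* are
$$x_t=\Big(y+\int_0^t b^z(a_s)\,ds,\ z\Big),\qquad D(x)=\{a\in A\mid x_t\in E\text{ for all }t\ge0\}.$$

A *decision rule* is a Borel map $f:E\to A$ with $f(x)\in D(x)$, and a *policy* is a sequence $\pi=(f_n)$ of decision rules. On $[T_n,T_{n+1})$ it applies the control $\pi_t=f_n(X_{T_n})(t-T_n)$. Here $X_t=(Y_t,Z_t)$, and $Y$ is absolutely continuous with velocity $b^{Z_t}(\pi_t)$. We identify $f$ with the policy $(f,f,\dots)$.

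A *feedback rule* is a measurable map $\varphi:E\to U$ such that, for each $x$, the equation $y_t=y+\int_0^tb^z(\varphi(y_s,z))\,ds$ has a unique solution $\phi_t(x,\varphi)$, and this solution stays in $S$. It acts as the decision rule $f(x)(t)=\varphi(\phi_t(x,\varphi),z)$.

Finally, $c:E\times U\to\mathbb R_+$ is the *cost rate*.

**Definition 1:**

a) The *average cost* of $\pi$ and, for $\beta>0$, its *discounted cost* are
$$G_\pi(x)=\limsup_{t\to\infty}\frac1t\,\mathbb E^\pi_x\int_0^tc(X_s,\pi_s)\,ds,\qquad V^\beta_\pi(x)=\mathbb E^\pi_x\int_0^\infty e^{-\beta s}c(X_s,\pi_s)\,ds.$$

b) We put $G=\inf_\pi G_\pi$ and $V^\beta=\inf_\pi V^\beta_\pi$. A policy is *average optimal* if $G_\pi=G$, and *$\beta$-optimal* if $V_\pi^\beta=V^\beta$.

Let $U(x)$ be the set of $u\in U$ with $y+tb^z(u)\in S$ for all small $t>0$. For $u\in U(x)$ and for a feedback rule $\varphi$ we define, whenever the limits exist,
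$$\mathcal A_uv(x)=\lim_{t\downarrow0}\frac{v(y+tb^z(u),z)-v(x)}t+Qv(x),\qquad \mathcal A_\varphi v(x)=\lim_{t\downarrow0}\frac{v(\phi_t(x,\varphi),z)-v(x)}t+Qv(x).$$

For $\beta\ge0$ and a Borel function $v$ which is bounded below, let
$$J_\beta v(x,a)=\int_0^\infty e^{-(q+\beta)t}\big[c(x_t,a_t)+qPv(x_t)\big]\,dt\quad\text{if }a\in D(x),$$
and $J_\beta v(x,a)=\infty$ otherwise. Since $T_1$ is exponentially distributed,
$$J_\beta v(x,f_0(x))=\mathbb E^\pi_x\Big[\int_0^{T_1}e^{-\beta t}c(X_t,\pi_t)\,dt+e^{-\beta T_1}v(X_{T_1})\Big].\tag{1}$$
In particular $J_0v(x,a)=C(x,a)+\int_Ev(x')\,p(x,a;dx')$, where $C(x,a)$ is the expected cost up to $T_1$ and $p(x,a;\cdot)$ is the law of $X_{T_1}$.

## 3 The Optimality Equation and the HJB Equation

Fix $\xi\in E$ and put $h^\beta=V^\beta-V^\beta(\xi)$ and $\rho(\beta)=\beta V^\beta(\xi)$. The assumptions are those of Bäuerle (2001b). As in her applications, a linear drift may contain a constant term.

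**Assumption 1:**

(i) $S$ is $\mathbb R^K$ or $\mathbb R^K_+$, and $U$ is convex and compact.

(ii) Each $b^z$ is affine, and $c$ is continuous and convex in $(y,u)$.

(iii) For each $\beta>0$ some policy has finite discounted cost at every state. If $S=\mathbb R^K_+$, then $V^\beta$ is increasing in $y$.

**Assumption 2:**

(i) Some policy has finite average cost at every state.

(ii) There are $L\in\mathbb R$, $\bar\beta>0$ and an upper semicontinuous $M:E\to\mathbb R_+$ such that $L\le h^\beta\le M$ for $0<\beta\le\bar\beta$, and $\int_EM(x')\,p(x,a;dx')<\infty$ for all $x\in E$, $a\in D(x)$.

Under Assumption 1 every $D(x)$ is nonempty. Moreover, $A$ is a bounded, closed, convex subset of the separable Hilbert space $H$, so it is compact and metrizable in the weak topology. We use the following special case of Brown/Purves (1973), Corollary 1.

**Selection theorem.** *Let $B$ be a compact metric space, and let $\Psi:E\times B\to[0,\infty]$ be Borel and lower semicontinuous (l.s.c.) in its second argument. Then there is a Borel map $f:E\to B$ such that $f(x)$ minimizes $\Psi(x,\cdot)$ for every $x$.*

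**Lemma 1:**

Let Assumption 1 hold. Let $\beta_n\to\beta$ in $[0,\infty)$, $x^n\to x$ in $E$ and $a^n\to a$ in $A$, with $a^n\in D(x^n)$. Let $v_n,v$ be Borel functions with a common lower bound such that
$$v(\eta)\le\liminf_n v_n(\eta_n)\quad\text{whenever }\eta_n\to\eta\text{ in }E.\tag{2}$$
Then $a\in D(x)$ and $J_\beta v(x,a)\le\liminf_nJ_{\beta_n}v_n(x^n,a^n)$.

*Proof:* We may assume $x^n=(y^n,z)$. The position at time $t$ is an affine, weakly continuous function of $(y,a)$. Hence $x^n_t\to x_t$ for every $t$, and the admissible pairs $(y,a)$ form a closed convex set. By (2) and Fatou's lemma, the asserted inequality holds for the part of $J$ which contains $Pv$.

For the other part put $C_\gamma(y,a)=\int_0^\infty e^{-(q+\gamma)t}c(x_t,a_t)\,dt$ on the admissible pairs. This function is convex. It is l.s.c. for the norm of $\mathbb R^K\times H$, by Fatou's lemma along almost everywhere convergent subsequences. Its sublevel sets are therefore closed and convex, hence weakly closed. For $\gamma>\beta$ this gives
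$$C_\gamma(y,a)\le\liminf_nC_\gamma(y^n,a^n)\le\liminf_nC_{\beta_n}(y^n,a^n).$$
Let $\gamma\downarrow\beta$ and add the two parts. □

Condition (2) holds if l.s.c. functions $v_n$ increase to $v$. It also holds if $v_n\to v$ uniformly on compact sets and $v$ is continuous. Taking $v_n=v$, we see that $J_\beta v$ is l.s.c. on $E\times A$ whenever $v\ge0$ is l.s.c.

The next lemma is known from Bäuerle (2001a). We prove it to keep the paper self-contained.

**Lemma 2:**

Let Assumption 1 hold and let $\beta>0$. Then $V^\beta$ is convex and a $\beta$-optimal decision rule exists. Every such rule $f^\beta$ satisfies
$$V^\beta(x)=J_\beta V^\beta(x,f^\beta(x))=\min_{a\in D(x)}J_\beta V^\beta(x,a),\qquad x\in E.\tag{3}$$

*Proof:* Put $v_0=0$ and $v_{n+1}(x)=\min_aJ_\beta v_n(x,a)$. If $v_n$ is convex and l.s.c., then $J_\beta v_n$ is convex and l.s.c. in $(y,a)$. As $A$ is convex and compact, the minimum is attained and $v_{n+1}$ is again convex and l.s.c.

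By (1), $V^\beta_\pi(x)=J_\beta V^\beta_{\pi'}(x,f_0(x))$ with $\pi'=(f_1,f_2,\dots)$. Induction gives $v_n\le V^\beta_\pi$ for all $\pi$. Thus $v_n$ increases to a convex l.s.c. function $v\le V^\beta$.

Lemma 1, applied to a convergent subsequence of the minimizers at $x$, gives $\min_aJ_\beta v(x,a)\le v(x)$. The reverse inequality holds because $v\ge v_n$ for all $n$. Select a Borel minimizer $f$. Iterating $v(x)=J_\beta v(x,f(x))$ by means of (1) and using $v\ge0$, we get $V^\beta_f\le v$. Hence $v=V^\beta=V_f^\beta$. The first equality in (3) is the above recursion for $\pi=\pi'=f^\beta$. □

**Lemma 3:**

Let Assumptions 1 and 2 hold and put $\rho=\limsup_{\beta\downarrow0}\rho(\beta)$.

a) $0\le\rho\le G(x)<\infty$ for all $x\in E$.

b) There is a sequence $\beta_m\downarrow0$ such that $\rho(\beta_m)\to\rho$ and $h^{\beta_m}$ converges uniformly on compact sets. The limit $h\ge L$ is convex, and it is Lipschitz continuous on bounded sets.

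*Proof:* a) Let $G_\pi(x)<\gamma<\infty$. The increasing function $W(t)=\mathbb E_x^\pi\int_0^tc(X_s,\pi_s)\,ds$ satisfies $W(t)\le\gamma t+k$ for some constant $k$. By Fubini's theorem,
$$\rho(\beta)+\beta L\le\beta V^\beta_\pi(x)=\beta^2\int_0^\infty e^{-\beta t}W(t)\,dt\le\gamma+\beta k,\qquad0<\beta\le\bar\beta.$$
Hence $\rho\le\gamma$.

b) If $S=\mathbb R^K_+$, extend $h^\beta$ and $M$ to $y\in\mathbb R^K$ by evaluating them at the componentwise positive part $y^+$. Since $h^\beta$ is increasing and convex, its extension is convex. In both cases, on the cube $[-r-1,r+1]^K$ the function $h^\beta(\cdot,z)$ lies between $L$ and the largest value $M_r$ of $M(\cdot,z)$ at a vertex.

Given $y\ne y'$ in $[-r,r]^K$, prolong the segment from $y$ to $y'$ by one unit of length to a point $y''$. Convexity yields
$$\frac{h^\beta(y',z)-h^\beta(y,z)}{\|y'-y\|}\le h^\beta(y'',z)-h^\beta(y',z)\le M_r-L.$$
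Now apply the Arzelà-Ascoli theorem along a sequence on which $\rho(\beta)\to\rho$. □

From now on $\rho$, $h$ and $(\beta_m)$ are those of Lemma 3.

**Theorem 4:** (*Average cost optimality equation*)

Let Assumptions 1 and 2 hold.

a) The constant $\rho\ge0$ and the convex function $h$ satisfy, for all $x\in E$,
$$\frac\rho q+h(x)=\min_{a\in D(x)}\Big[C(x,a)+\int_Eh(x')\,p(x,a;dx')\Big].\tag{4}$$

b) Let $f^{\beta_m}$ be arbitrary $\beta_m$-optimal decision rules. For each $x$, every accumulation point of $(f^{\beta_m}(x))$ in $A$ attains the minimum in (4). There is a decision rule $f^0$ which attains the minimum at every $x$ and satisfies
$$f^0(x)=\lim_{k\to\infty}f^{\beta_{m_k(x)}}(x)\quad\text{in }A$$
for a subsequence $(m_k(x))$ depending on $x$.

*Proof:* Subtracting $qV^\beta(\xi)/(q+\beta)$ from (3) gives
$$\frac{\rho(\beta)}{q+\beta}+h^\beta(x)=J_\beta h^\beta(x,f^\beta(x))\le J_\beta h^\beta(x,a),\qquad a\in D(x).$$
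Let $\beta$ run through $(\beta_m)$. The right-hand side tends to $J_0h(x,a)$, by monotone convergence for the term with $c$ and by dominated convergence, with bound $M+|L|$, for the term with $h^\beta$.

Since $A$ is compact, $(f^{\beta_m}(x))$ has accumulation points. For any such point $a^*$, Lemma 1 applied to the middle term gives $a^*\in D(x)$ and
$$J_0h(x,a^*)\le\frac\rho q+h(x)\le J_0h(x,a)\quad\text{for all }a\in D(x).$$
This proves a) and the first assertion of b).

Finally, let $d$ be a metric for $A$. The function $\Psi(x,a)=\liminf_md(a,f^{\beta_m}(x))$ is Borel, and it is continuous in $a$. The zeros of $\Psi(x,\cdot)$ are exactly the accumulation points, so the selection theorem provides $f^0$. □

**Theorem 5:** (*HJB equation and verification*)

Let Assumptions 1 and 2 hold. Then $G(x)=\rho$ for all $x\in E$, and the following statements are true.

a) For all $x\in E$,
$$\rho=\min_{u\in U(x)}\big[c(x,u)+\mathcal A_uh(x)\big].\tag{5}$$

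b) A feedback rule $\varphi$ is average optimal if $c(x,\varphi(x))+\mathcal A_\varphi h(x)\le\rho$ at every $x$ for which $t\mapsto h(\phi_t(x,\varphi),z)$ is differentiable at $t=0$.

c) Every decision rule which attains the minimum in (4) at all states is average optimal. In particular this holds for $f^0$, and for any feedback rule $\varphi^0$ which represents $f^0$.

*Proof:* a) Put $g(x,u)=c(x,u)+qPh(x)-\rho$. Equation (4) says that $h(x)$ is the minimum of $\int_0^\infty e^{-qs}g(x_s,a_s)\,ds$ over $D(x)$. The part of $a$ after time $t$ can be any element of $D(x_t)$. Minimizing over that part first, we obtain
$$h(x)=\min_{a\in D(x)}\Big[\int_0^te^{-qs}g(x_s,a_s)\,ds+e^{-qt}h(x_t)\Big].$$
Fix $x$. Velocities are bounded, and $g$ and $h$ are uniformly continuous on compact sets. So, as $t\downarrow0$ and uniformly in $a$, the bracket equals
$$\int_0^tg(x,a_s)\,ds+h(x_t)-qt\,h(x)+o(t).$$
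Subtracting $h(x)$ and dividing by $t$ gives
$$\rho-Qh(x)=\lim_{t\downarrow0}\ \inf_{a\in D(x)}\Big[\frac1t\int_0^tc(x,a_s)\,ds+\frac{h(x_t)-h(x)}t\Big].$$

Let $U_t=\{u\in U\mid y+tb^z(u)\in S\}$. The mean $u=\frac1t\int_0^ta_s\,ds$ of an admissible control satisfies $x_t=(y+tb^z(u),z)$, so $u\in U_t$. By Jensen's inequality, $c(x,u)\le\frac1t\int_0^tc(x,a_s)\,ds$. Conversely, since $S$ is convex, any $u\in U_t$ held constant on $[0,t]$ is the beginning of an admissible control. Therefore
$$\rho-Qh(x)=\lim_{t\downarrow0}\ \inf_{u\in U_t}\Big[c(x,u)+\frac{h(y+tb^z(u),z)-h(x)}t\Big].$$

As $t\downarrow0$, the sets $U_t$ increase to $U(x)$ and the difference quotients of the convex function $h$ decrease. The limit is thus an infimum over $t$. Exchanging the two infima gives (5) with an infimum in place of the minimum.

The set $U(x)$ is compact: it equals $U$ if $S=\mathbb R^K$, and otherwise it equals $\{u\in U\mid b^z_k(u)\ge0\text{ whenever }y_k=0\}$. The map $u\mapsto\mathcal A_uh(x)$ is Lipschitz continuous on $U(x)$ because $h$ is locally Lipschitz. So the infimum is attained.

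c) We show that any decision rule $f$ with
$$J_0h(x,f(x))\le\frac\rho q+h(x)\quad\text{for all }x\in E\tag{6}$$
satisfies $G_f\le\rho$. By Lemma 3 a) it then follows that $G_f=G=\rho$. Such a rule exists by Theorem 4.

Inequality (6) also holds for $w=h-L\ge0$. Fix $t$ and let $I_n$ be the indicator of $\{T_n\le t\}$. Condition on the history up to $T_n$ and use (1), (6) and $I_{n+1}\le I_n$. This gives
$$\mathbb E_x^f\Big[I_n\int_{T_n}^{T_{n+1}}c(X_s,\pi_s)\,ds\Big]+\mathbb E_x^f\big[I_{n+1}w(X_{T_{n+1}})\big]\le\mathbb E_x^f\big[I_nw(X_{T_n})\big]+\frac\rho q\,\mathbb E_x^fI_n.$$
All terms are finite by induction. The intervals $[T_n,T_{n+1})$ with $T_n\le t$ cover $[0,t]$, and $\sum_{n\ge0}\mathbb E_x^fI_n=1+qt$. Summing over $n$ yields
$$\mathbb E_x^f\int_0^tc(X_s,\pi_s)\,ds\le w(x)+\frac\rho q+\rho t,$$
and hence $G_f(x)\le\rho$.

b) It suffices to check (6). Let $x_t=(\phi_t(x,\varphi),z)$. The function $t\mapsto h(x_t)$ is locally Lipschitz, hence locally absolutely continuous. By uniqueness, the path of $\varphi$ from $x_t$ is $s\mapsto x_{t+s}$. So for almost every $t$ the hypothesis applies at $x_t$, where it reads
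$$e^{-qt}g(x_t,\varphi(x_t))+\frac d{dt}\big[e^{-qt}h(x_t)\big]\le0.$$
Integration gives $\int_0^Te^{-qt}g(x_t,\varphi(x_t))\,dt\le h(x)-e^{-qT}L$. Letting $T\to\infty$ we obtain (6). □

## 4 Convergence of the Discounted Decision Rules

When Bäuerle (2001b) applies Theorem 4 b), she understands convergence in the space $\mathcal R$ of *relaxed controls*. These are the measurable maps $t\mapsto r_t$ into the probability measures on $U$, and $A$ is embedded by means of Dirac measures. Convergence in $\mathcal R$ means convergence of $\int_0^\infty\!\int_U\psi(t,u)\,r_t(du)\,dt$ for all measurable $\psi$ which are continuous in $u$ and satisfy $\int_0^\infty\sup_u|\psi(t,u)|\,dt<\infty$. The space $\mathcal R$ is compact and metrizable (see Costa/Dufour (2010), Section 3.1).

Drift and cost rate under $r$ are obtained by integration with respect to $r_t$. Thus $r$ has the same path as its mean $\bar r_t=\int_Uu\,r_t(du)$. Taking $\psi$ linear in $u$ shows that $a^n\to r$ in $\mathcal R$ implies $a^n\to\bar r$ in $A$.

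**Corollary 6:**

In the setting of Theorem 4 there is a Borel map $r^0:E\to\mathcal R$ such that, for every $x$, the control $r^0(x)$ is an accumulation point of $(f^{\beta_m}(x))$ in $\mathcal R$ and attains the minimum in (4). This minimum is the same over admissible relaxed controls as over $D(x)$. The mean of $r^0$ can be taken as $f^0$.

*Proof:* The selection step in the proof of Theorem 4, with $\mathcal R$ in place of $A$, gives $r^0$. Its mean is an accumulation point in $A$ by the preceding observation.

Let $a^n\to r^0(x)$ be a corresponding subsequence. The paths converge uniformly on each $[0,T]$ to the path $(x_t)$ of $r^0(x)$. Test with $\psi(t,u)=1_{[0,T]}(t)e^{-qt}c(x_t,u)$ and use the uniform continuity of $c$ on compact sets. It follows that the parts of $J$ which contain $c$ converge when truncated at $T$. Letting $T\to\infty$ and treating the other part as in Lemma 1, we get $J_0h(x,r^0(x))\le\rho/q+h(x)$. By Jensen's inequality no relaxed control does better than its mean, and the assertion follows from (4). □

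The following example shows that the subsequence must be allowed to depend on $x$, and that the limit in $\mathcal R$ must be allowed to be relaxed.

**Proposition 7:**

There is a SFP satisfying Assumptions 1 and 2 such that, for every sequence $\beta_m\downarrow0$ and all $\beta_m$-optimal decision rules $f^{\beta_m}$:

a) at some state $x$, the sequence $(f^{\beta_m}(x))$ converges neither in $A$ nor in $\mathcal R$;

b) at some state $x$, no subsequence of $(f^{\beta_m}(x))$ converges in $\mathcal R$ to an ordinary control.

*Proof:* For $0<\beta\le\frac32$ let $\sigma_\beta\in[\frac12,1)$ solve $1/\sigma-\sigma=\beta$, and put
$$u(\beta,s)=\big(\sigma_\beta,\ \sigma_\beta^2,\ s,\ s^2,\ \sin(s/\beta)\big),\qquad0\le s\le1.$$
Let $\Gamma\subset\mathbb R^5$ be the closure of the set of all these points. Its convex hull $U$ is compact, and on $U$ we have $u_2\ge u_1^2$ and $u_4\ge u_3^2$.

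The point $u(\beta,s)$ is determined within $U$ by its first four coordinates. Indeed, by strict convexity of the square, a convex combination of points of $\Gamma$ with these four coordinates can involve only points with $u_1=\sigma_\beta$ and $u_3=s$. Since $\beta=1/\sigma_\beta-\sigma_\beta>0$, continuity shows that $u(\beta,s)$ is the only such point of $\Gamma$.

Take $S=\mathbb R^3$, $Z=\{0,1\}$ with any irreducible generator, and
$$b^z(u)=(-u_1,\ z,\ -3),\qquad c(y,z,u)=\exp\big(y_1+\tfrac12u_2\big)+\exp\big(y_3+u_4+2|y_2-u_3|\big).$$
(A sixth control coordinate equal to $1$ would make $b^z$ linear in the strict sense.) Under any policy the cost rate at time $t$ is at most $e^{y_1+1/2-t/2}+e^{y_3+2|y_2|+3-t}$. So the total undiscounted cost is at most
$$M(x)=2e^{y_1+1/2}+e^{y_3+2|y_2|+3}.$$
This function is continuous, does not depend on $z$, and decreases along every path. Hence $G_\pi=0$, $-M(\xi)\le h^\beta\le M$ and $\int M(x')\,p(x,a;dx')\le M(x)$. Assumptions 1 and 2 follow.

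Next we determine the $\beta$-optimal rules. The function $\sigma\mapsto e^{\sigma^2/2}/(\beta+\sigma)$ on $(0,\infty)$ takes its minimum $\kappa$ only at $\sigma_\beta$. On every sample path, the discounted integral of the first summand of $c$ is therefore at least
$$\kappa\int_0^\infty(\beta+\pi_{t,1})\,e^{-\beta t+Y_{t,1}}\,dt=\kappa e^{y_1}.$$
Equality holds if and only if $(\pi_{t,1},\pi_{t,2})=(\sigma_\beta,\sigma_\beta^2)$ for almost all $t$.

The coordinates $y_2$ and $y_3$ are uncontrolled. The second summand of $c$ is minimal exactly when $(u_3,u_4)=(s,s^2)$, where $s=s(y_2)$ is the point of $[0,1]$ nearest to $y_2$.

Both summands are thus minimized simultaneously by the control $\pi_t=u(\beta,s(Y_{t,2}))$, and up to null sets by no other. Since $T_1$ exceeds any given time with positive probability, the only $\beta$-optimal decision rule is
$$f^\beta(x)(t)=u\big(\beta,s(y_2+zt)\big).$$

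Now observe that the functions $s\mapsto\sin(s/\beta_m)$ tend weakly to $0$ in $L^2[0,1]$, while their squared norms tend to $\frac12$.

a) At $x=((0,s,0),0)$ with $s\in[0,1]$, the fifth coordinate of $f^{\beta_m}(x)$ is the constant $\sin(s/\beta_m)$. Convergence at all these states would make $\sin(\cdot/\beta_m)$ converge pointwise, and hence in the norm of $L^2[0,1]$. This contradicts the observation.

b) At $x=((0,0,0),1)$, the fifth coordinate is $\sin(t/\beta_m)$ for $0\le t\le1$. An ordinary control $a$ which is a limit in $\mathcal R$ of a subsequence would satisfy both $a_{t,5}=0$ almost everywhere on $[0,1]$ and $\int_0^1a_{t,5}^2\,dt=\frac12$. This is impossible. □
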